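# Comparing Limit-Average Automata by Their Optimal Executions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An execution is optimal for a quantitative automaton if it attains the automaton's top value. Boker, Henzinger, Mazzocchi, and Saraç showed how to decide whether all executions of a nondeterministic limit-average automaton are optimal. We ask whether one can compare the optimal executions of two such automata, although comparing their values is undecidable.

First, we show that inclusion of optimal executions always has a quantitative form. Every optimal execution of $\mathcal A$ is optimal for an $n$-state automaton $\mathcal B$ if and only if $\top_{\mathcal B}-\mathcal B(w)\le C\,(\top_{\mathcal A}-\mathcal A(w))^{1/n}$ for some constant $C$ and all executions $w$. For infinitely many $n$, no exponent above $3/(n-1)$ works in general.

Second, we prove that this inclusion is PSPACE-complete, as is emptiness of boolean combinations of sets of optimal executions. Deciding whether some finite-state system enforces the inclusion is 2EXPTIME-complete.

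## 1. Introduction

**Comparing quantitative automata.** A nondeterministic limit-average automaton maps an infinite word to the supremum of the long-run average weights of its runs [CDH10]. Such automata can specify fault rates or resource consumption, but they are hard to compare. It is already undecidable whether every word has a value of at least a given threshold [DDG+10, CDE+10].

In their study of quantitative safety and liveness, Boker, Henzinger, Mazzocchi, and Saraç [BHMS25] found an exception. When the threshold is the top value $\top_{\mathcal A}=\sup_w\mathcal A(w)$, the question becomes whether $\mathcal A$ is constant, and this is PSPACE-complete.

**Optimal executions.** Let
$$\mathrm{Opt}(\mathcal A)=\{w\mid \mathcal A(w)=\top_{\mathcal A}\}\qquad\text{and}\qquad \mathrm{loss}_{\mathcal A}(w)=\top_{\mathcal A}-\mathcal A(w).$$
The set $\mathrm{Opt}(\mathcal A)$ plays two roles in [BHMS25]: it is dense exactly when $\mathcal A$ is live, and universal exactly when $\mathcal A$ is constant. We treat it as a specification in its own right and ask two questions. Can we decide whether optimizing $\mathcal A$ also optimizes $\mathcal B$? If it does, must nearly optimizing $\mathcal A$ nearly optimize $\mathcal B$?

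**Examples.** Suppose that the runs of $\mathcal A$ are the possible explanations of an observed trace, with a penalty for each hardware fault they assume. Suppose that $\mathcal B$ similarly penalizes service errors, and that both top values are $0$. Then $\mathrm{Opt}(\mathcal A)\subseteq\mathrm{Opt}(\mathcal B)$ says that a vanishing fault rate gives a vanishing error rate. Our second question concerns small positive fault rates.

Ultimately periodic words do not settle such inclusions. Let $\mathcal A$ have one state, with weight $0$ on $a$ and $-1$ on $b$. Let $\mathcal B$ wait with weight $-1$ until it guesses that no further $b$ will occur. From then on it has weight $0$, and a wrong guess leads to a sink of weight $-1$. The optimal words of $\mathcal A$ are those in which $b$ has density zero, and those of $\mathcal B$ have finitely many $b$'s. The two sets contain the same ultimately periodic words, but differ on $ab\,a^2b\,a^3b\cdots$.

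**Contributions and overview.** We answer both questions positively, for both the lower and the upper limit of averages.

After normalizing weights (Section 2), we introduce an operation that discards states which become expensive when a cycle is repeated (Section 3). The central lemma shows that, along any path of length $m$ that is free for $\mathcal A$, this operation can leave only states of $\mathcal B$ that are reachable at cost $O(m^{1-1/n})$. From it we obtain a finite criterion for inclusion and the inequality
$$\mathrm{loss}_{\mathcal B}\le C\cdot\mathrm{loss}_{\mathcal A}^{1/n},$$
whose exponent has the optimal order in $n$ (Section 4). This is an analog of the Łojasiewicz inequality, in which inclusion of zero sets likewise forces a power law.

We then use the criterion algorithmically. Boolean combinations of sets of optimal executions can be tested for emptiness in PSPACE. So can whether such a set is $\omega$-regular, and whether a deterministic automaton with the same value function defines it (Section 5). Finally, we solve the finite-state synthesis problem (Section 6).

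| Problem | Arbitrary thresholds | Top values |
|---|---|---|
| Universality | undecidable [DDG+10, CDE+10] | PSPACE-complete [BHMS25] |
| Inclusion, equality, emptiness of boolean combinations | undecidable | PSPACE-complete (Theorem 5.2) |
| Finite-state synthesis for an inclusion | undecidable | 2EXPTIME-complete (Theorem 6.2) |

*Table 1. Problems on the sets $\{w\mid\mathcal A(w)\ge v\}$ of nondeterministic limit-average automata. The last two rows contain universality as a special case.*

**Related work.** The constant-function check of [BHMS25] is our inclusion problem with $\mathrm{Opt}(\mathcal A)=\Sigma^\omega$, and we reuse its normalization of weights. That check reduces to the limitedness of distance automata, and always has ultimately periodic counterexamples. Inclusion also involves costs that are unbounded but sublinear.

On finite words, the closest results are due to Colcombet and Daviaud [CD16]. They compare distance automata up to any prescribed positive error, which does not distinguish zero loss from small loss. They also show that domination, meaning that one function is bounded wherever another is, implies an affine inequality. Daviaud and Purser [DP23] decide affine domination for max-plus automata. Our relation preserves sublinear cost, and Theorem 4.4 shows that it need not yield a linear inequality. Distance automata with fractional growth go back to Simon [Sim90].

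Boolean combinations of mean-payoff conditions have been studied for deterministic automata [ADMW09, CDE+10], as has finite-memory synthesis [Vel14]. Bloem et al. [BGHJ09] synthesize systems whose errors are bounded in terms of those of the environment, with errors counted by deterministic automata. We allow nondeterminism on both sides. To our knowledge, the optimal executions of two nondeterministic limit-average automata have not been compared before.

Our pruning operation is a version, on sets of states, of the stabilization of Leung and Simon [Leu91, Sim94]. It also resembles the iteration of supports of probabilistic automata in [GO10].

## 2. Quantitative Automata and Density Automata

We use the model of [BHMS25]. An automaton has a finite alphabet $\Sigma$, finitely many states, one initial state, and finitely many transitions with rational weights. It is *total*: every state has a transition on every letter. We assume that all states are reachable. The *width* of an automaton is the largest number of states reachable on a single finite word. It is at most the number of states, and it is $1$ for deterministic automata.

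The value functions $\mathsf{LimInfAvg}$ and $\mathsf{LimSupAvg}$ map a weight sequence $x_0x_1\cdots$ to the lower and upper limit of $\frac1t\sum_{i<t}x_i$, respectively. A *limit-average automaton* uses either one. Its value on a word is the supremum over its runs. We write $\top_q$ for the top value obtained when $q$ is made initial. Top values are rational, attained, and computable in polynomial time [CDH10; BHMS25, Section 6]. The same holds for the value functions $\mathsf{Inf}$, $\mathsf{Sup}$, $\mathsf{LimInf}$, $\mathsf{LimSup}$, and $\mathsf{DSum}$ (discounted sum), which appear only in Theorem 5.2.

**Definition 2.1 (Density automaton).** A *density automaton* is a total automaton in which each transition is *free* or *costly*, together with a *mode*, which is *upper* or *lower*. The *cost* of a finite run is its number of costly transitions, and a run is *free* if it has none.

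If the first $t$ transitions of an infinite run cost $c(t)$, its upper and lower densities are $\limsup c(t)/t$ and $\liminf c(t)/t$. We write $\mathrm{dens}_{\mathcal A}(w)$ for the infimum, over the runs on $w$, of the density given by the mode. We let $Z(\mathcal A)=\{w\mid \mathrm{dens}_{\mathcal A}(w)=0\}$.

The following normalization comes from [BHMS25, Section 7].

**Proposition 2.2.** *Given a $\mathsf{LimInfAvg}$-automaton (resp. $\mathsf{LimSupAvg}$-automaton) $\mathcal A$, we can mark its transitions in polynomial time to obtain an upper (resp. lower) density automaton with*
$$c\cdot\mathrm{dens}_{\mathcal A}\le \mathrm{loss}_{\mathcal A}\le c'\cdot\mathrm{dens}_{\mathcal A}$$
*for some constants $c,c'>0$. In particular, $\mathrm{Opt}(\mathcal A)=Z(\mathcal A)$.*

*Proof.* Replace each weight $x$ by $\top_{\mathcal A}-x$. No cycle is now negative, since it would give a word with value above $\top_{\mathcal A}$. By Johnson's reweighting [Joh77], we can compute in polynomial time a function $h$ on states such that adding $h(p)-h(q)$ to each transition from $p$ to $q$ makes all weights nonnegative.

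This changes the weight of each finite run by a bounded amount. The loss is therefore the infimum, over runs, of the upper (resp. lower) limit of the new averages. Call a transition free if its new weight is $0$. Take $c$ and $c'$ to be the least and greatest positive weights, or $1$ if there are none. ∎

Conversely, if $Z(\mathcal A)\ne\emptyset$, then weighting free transitions by $0$ and costly ones by $-1$ gives a limit-average automaton whose loss is $\mathrm{dens}_{\mathcal A}$.

## 3. Subroutine: Pruning Sets of States

Fix a finite directed multigraph $G=(V,E)$ whose edges are labeled by letters, and a disjoint union of density automata. In this section, a *run over a path* is a run of this union on the path's label, starting in any state. For a set $T$ of states and a finite path $\pi$, let $T\cdot\pi$ be the set of last states of the runs over $\pi$ from $T$. For $F\subseteq E$, an *$F$-path* is a path with all edges in $F$. In our application, $F$ will consist of the edges that are free for $\mathcal A$, and the runs will be those of $\mathcal B$.

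**Definition 3.1 (Goal and pruning).** A *goal of width $n$* is a pair $(F,X)$, where $F\subseteq E$ and $X$ assigns to each vertex $v$ a set $X_v$ of states. We require $1\le|X_v|\le n$, and $X_v\cdot e=X_{v'}$ for every edge $e$ from $v$ to $v'$.

There are two kinds of *moves* on pairs $(v,T)$ with $T\subseteq X_v$.

- A *step* $(v,T)\to(v',T\cdot e)$ follows any edge $e\in E$ from $v$ to $v'$.
- A *pruning* $(v,T)\to(v,U)$, for $U\subseteq T$, requires a nonempty $F$-path $y$ from $v$ to $v$ such that $T\cdot y=T$, $U\cdot y=U$, and no free run over $y$ leads from $T\setminus U$ to $T\setminus U$.

The goal is *met at $v$* if $(v,X_v)\to^*(v,\emptyset)$.

Given a path and sets $U\subseteq T$ at its start, we write $U_t$ and $T_t$ for their images after $t$ edges. A run over a part of the path is *in the strip* if its state at each position $t$ belongs to $T_t\setminus U_t$.

**Remark 3.2.** We will use two consequences of the definition.

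1. Suppose $(v',X_{v'})\to^*(v'',\emptyset)$, where $v'$ and $v''$ lie in the strongly connected component of $v$. Then the goal is met at $v$, by adding steps from $v$ to $v'$ and from $v''$ to $v$.
2. Suppose that positions $s<t$ of an $F$-path have the same vertex, that $(T_s,U_s)=(T_t,U_t)$, and that some part of the path between them carries no free run in the strip. Then $T_s$ can be pruned to $U_s$. Indeed, a run from $T_s\setminus U_s$ to $T_t\setminus U_t$ stays in the strip, because it could never leave the images of $U$ after entering them.

Fix a goal $(F,X)$ of width $n$. We first show that meeting it forces large costs while using few edges outside $F$.

**Lemma 3.3.** *If the goal is met at $v$, there is a constant $a$ such that for every $N\ge1$ some cycle $\pi(N)$ at $v$ has the following properties. Its length is between $N$ and $aN$, it uses edges outside $F$ at most $a$ times, and every run over it from $X_v$ costs at least $N$.*

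*Proof.* Take a sequence of moves from $(v,X_v)$ to $(v,\emptyset)$. Replace each step by its edge, and each pruning with cycle $y$ by $y^N$. This gives the two upper bounds.

Consider a pruning from $T$ to $U$, and a run over $y^N$ that starts in $T$ and ends outside $U$. The run is in $T\setminus U$ before and after every copy of $y$, so it costs at least $N$. Hence a run from $X_v$ of cost less than $N$ would belong to the current set after every move. This is impossible, as the last set is empty. By totality some run from $X_v$ exists, so the length is also at least $N$. ∎

For the converse, we need to find prunings along a given path. The next lemma shows that when a pruning fails, a few free runs cover almost the entire path. Let $R=|V|\,3^n$.

**Lemma 3.4.** *Let $\pi$ be an $F$-path from $v$ to $v'$, and let $U\subseteq T\subseteq X_v$. At least one of the following holds.*

*(a) $(v,T)\to^*(v',U\cdot\pi)$.*

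*(b) $\pi=\pi_1e_1\pi_2\cdots e_{k-1}\pi_k$ with $k\le R$, where each $e_i$ is an edge and each $\pi_i$, possibly of length zero, carries a free run in the strip.*

*Proof.* If $T_t=U_t$ for some $t$, steps alone give (a). Otherwise, let $t_0=0$. Let $t_{i+1}$ be the least $t>t_i$, if there is one, such that no free run in the strip goes from position $t_i$ to position $t$.

If $t_R$ is undefined, cutting out the edges that end at $t_1,t_2,\ldots$ gives (b). Otherwise, two of the positions $t_0,\ldots,t_R$ have the same vertex and the same pair of sets. We step to the first of them, prune by Remark 3.2(2), and step to the end of $\pi$. This gives (a). ∎

Let $\pi$ be a path from $v$ to $v'$. We call $T'$ a *$c$-successor* of $T$ along $\pi$ if $(v,T)\to^*(v',T')$ and every state of $T'$ is reached from $T$ by a run over $\pi$ of cost at most $c$. The set $T'$ may be empty.

**Lemma 3.5.** *There is a constant $K\ge1$, depending only on $|V|$ and $n$, such that every $T\subseteq X_v$ has a $Km^{1-1/n}$-successor along every $F$-path of length $m\ge1$ from $v$.*

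*Proof.* A family of *lanes* along a path from $v$ is a family of free runs over it that start in $X_v$, no two of which are in the same state at the same position. We prove the following by downward induction on $j\in\{1,\ldots,n\}$, where $r=n-j+1$.

> There is a constant $K_j$ such that, given $j$ lanes along an $F$-path $\pi$ of length $m\ge1$ from $v$, every $T\subseteq X_v$ has a $K_jm^{1-1/r}$-successor along $\pi$ that contains the last state of every lane starting in $T$.

Note that the lanes need not start in $T$.

For $j=n$, take $T\cdot\pi$. Since the goal has width $n$, every run from $T$ is on some lane at every position. Given such a run, follow its initial lane up to the run's last visit to that lane, keep the next transition, and repeat. The resulting run has the same endpoints and uses each lane at most once. Its cost is below $n$, so we take $K_n=n$.

Now let $j<n$, and put
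$$\ell=\lceil m^{1-1/r}\rceil,\qquad D=R\,(K_{j+1}+1)\,\ell^{\,1-1/(r-1)}.$$
Cut $\pi$ into at most $2m/\ell$ blocks of length at most $\ell$. We process the blocks in order, maintaining a current set that is initially $T$. A lane is *held* if its current state belongs to the current set. At the start of a block $\beta$, let $W$ be the current set, and let $U\subseteq W$ consist of the states of the held lanes. We apply the first of the following cases that fits.

1. Some lane that is not held ends the block in $W\cdot\beta$. We take steps to $W\cdot\beta$, and that lane becomes held.
2. Lemma 3.4(a) holds for $\beta$ and $U\subseteq W$. We move to $U\cdot\beta$.
3. Lemma 3.4(b) holds. The held lanes stay within the images of $U$. The other lanes stay outside the images of $W$, because case 1 does not apply. So, on each piece of $\beta$, the free run in the strip is a $(j+1)$-st lane. We apply the induction hypothesis to each nonempty piece in turn, starting from whichever set is then current, and take steps on the separating edges. Every state in the resulting set is reached from $W$ at cost at most $D$.

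In each case, held lanes remain held and the new set is contained in $W\cdot\beta$. Thus new lanes become held exactly in case 1, which occurs at most $j$ times.

Define the *price* of a current state as the least cost of reaching it from $T$ over the blocks processed so far. We claim that after $a$ occurrences of case 1 and $b$ occurrences of case 3:

- the states of held lanes have price at most $2a\ell+bD$;
- all current states have price at most $(2a+1)\ell+bD$.

Initially all prices are zero. Case 1 raises the maximal price by at most $\ell$, which gives both bounds for $a+1$. In cases 2 and 3, the price along a held lane does not rise, since lanes are free. In case 2, every new state is reached from a held lane at cost at most $\ell$. In case 3, the maximal price rises by at most $D$. This proves the claim.

The final prices are therefore at most
$$(2j+1)\ell+\frac{2m}{\ell}D\ \le\ 4n\,m^{1-1/r}+2R(K_{j+1}+1)\,m\,\ell^{-1/(r-1)}.$$
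Since $\ell^{-1/(r-1)}\le m^{-1/r}$, we can take $K_j=4n+2R(K_{j+1}+1)$. This completes the induction.

Finally, given any $F$-path, apply Lemma 3.4 with $U=\emptyset$. In case (a), the empty set is a $0$-successor. In case (b), each piece has a lane. We use the statement for $j=1$ on the nonempty pieces and take steps between them. Hence $K=R(K_1+1)$ suffices. ∎

If the goal is not met, these successors are nonempty and can be joined into one infinite run.

**Lemma 3.6.** *Suppose the goal is not met at $v$. Let $\xi$ be an infinite path from $v$ that stays in the strongly connected component of $v$. If the edges outside $F$ have upper (resp. lower) density $\delta$ in $\xi$, then some run over $\xi$ from $X_v$ has upper (resp. lower) density at most $2K\delta^{1/n}$.*

*Proof.* Cut $\xi$ before and after each edge outside $F$, and at each position that is a power of two. Every piece is an $F$-path or a single edge. Let $m_i$ be the length of the $i$-th piece.

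Starting with $W_0=X_v$, choose a $Km_i^{1-1/n}$-successor $W_i$ of $W_{i-1}$ along the $i$-th piece, using Lemma 3.5 or a single step. By Remark 3.2(1), no $W_i$ is empty. König's lemma gives an infinite run that costs at most $Km_i^{1-1/n}$ on the $i$-th piece, for every $i$.

Let $e(t)$ count the edges outside $F$ among the first $t$ edges. The number $k$ of pieces starting before position $t$ is at most $2e(t)+\log_2t+2$, and these pieces end by position $2t$. By concavity, the cost $c(t)$ of the run satisfies
$$\frac{c(t)}t\le\frac{K\,k^{1/n}(2t)^{1-1/n}}{t}\le 2K\left(\frac{e(t)}t+\frac{\log_2t+2}{2t}\right)^{1/n}.$$
Taking upper or lower limits gives the result. ∎

## 4. From Optimality to Near-Optimality

### 4.1. The Power-Law Inequality

We treat several automata at once, in preparation for boolean combinations.

**Definition 4.1 (Entailment).** An *entailment* consists of a Büchi automaton with language $L$ and two finite families of density automata, the *assumptions* $\mathcal A_i$ and the *guarantees* $\mathcal B_j$. It is *valid* if
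$$L\cap\bigcap_iZ(\mathcal A_i)\ \subseteq\ \bigcup_jZ(\mathcal B_j).$$

We assume that both modes occur among the guarantees. If one is missing, we add a *dummy* guarantee with one state and only costly transitions. Its density is always $1$, so validity is unaffected. Let $n$ bound, for each mode, the sum of the widths of the guarantees of that mode.

We associate with the entailment a graph $G$. It is the reachable synchronous product of the Büchi automaton, the assumptions, and the subset construction of the disjoint union of the guarantees. An edge records a letter and the transitions taken by the Büchi automaton and the assumptions. For a vertex $v$, let $X^{\mathrm{up}}_v$ and $X^{\mathrm{lo}}_v$ be the states of upper and lower guarantees in its subset component.

Let $F_0$ be the set of edges on which all upper assumptions take free transitions. Number the lower assumptions $\mathcal A_1,\ldots,\mathcal A_h$, where $h\ge0$. For $1\le i\le h$, let $F_i\subseteq F_0$ consist of the edges on which $\mathcal A_i$ also takes a free transition. The *goals of the entailment* are
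$$(F_0,X^{\mathrm{up}})\qquad\text{and}\qquad(F_i,X^{\mathrm{lo}})\quad\text{for }0\le i\le h.$$
A *witness* is a vertex whose Büchi state is accepting and at which all these goals are met.

**Theorem 4.2.** *For every entailment, the following are equivalent.*

1. *It is valid.*
2. *It has no witness.*
3. *There is a constant $C$ such that, for all $w\in L$,*
$$\min_j\mathrm{dens}_{\mathcal B_j}(w)\le C\Big(\sum_i\mathrm{dens}_{\mathcal A_i}(w)\Big)^{1/n}.$$

*Proof.* Clearly (3) implies (1).

(1) ⇒ (2). Suppose $v$ is a witness. Lemma 3.3 gives cycles $\sigma(N)$ for $(F_0,X^{\mathrm{up}})$ and $\pi_i(N)$ for $(F_i,X^{\mathrm{lo}})$. Put $\tau_0(N)=\pi_0(N)\sigma(N)$, and $\tau_i(N)=\pi_i(N)$ for $i\ge1$. Each $\tau_i(N)$ has length $\Theta(N)$ and uses $O(1)$ edges outside $F_i$.

Follow a path from the initial vertex to $v$, and append one block for each $N=1,2,\ldots$ as follows. *Stage* $s\ge1$ consists of the blocks $\tau_i(N)$ for $s!\le N<(s+1)!$, where $i=s\bmod(h+1)$. Let $w$ be the label of the resulting path. Since the path visits $v$ infinitely often, $w\in L$.

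The first $J$ blocks have total length $\Theta(J^2)$, and the next block has length $O(J)$. If block $J$ ends a stage, then all earlier stages together have length $o(J^2)$.

The first $J$ blocks use $O(J)$ edges outside $F_0$, so every upper assumption has density zero on $w$. At the ends of the stages that use $\tau_i$, the proportion of edges outside $F_i$ tends to zero. So every lower assumption has density zero as well.

Every run of a lower guarantee is in $X_v^{\mathrm{lo}}$ at the start of each block, and thus pays at least $N$ in block $N$. Its lower density is at least a positive constant independent of the run. Similarly, every run of an upper guarantee pays at least $N$ in each block $\tau_0(N)$. When block $J$ ends a stage using $\tau_0$, the run has paid at least $(\frac12-o(1))J^2$. Its upper density is again at least a positive constant. Hence $w$ lies in no $Z(\mathcal B_j)$, and the entailment is not valid.

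(2) ⇒ (3). Let $w\in L$ and $\delta>\sum_i\mathrm{dens}_{\mathcal A_i}(w)$. Choose an accepting run of the Büchi automaton, and runs of the assumptions whose densities sum to at most $\delta$. They define a path in $G$ that visits some accepting vertex $v$ infinitely often. Let $\xi$ be a suffix of this path that starts at $v$.

In $\xi$, the edges outside $F_0$ have upper density at most $\delta$. For every $i$, the edges outside $F_i$ have lower density at most $\delta$, because $\liminf(x_t+y_t)\le\limsup x_t+\liminf y_t$.

Since $v$ is not a witness, some goal is not met at $v$. If it is $(F_0,X^{\mathrm{up}})$, Lemma 3.6 gives a run of an upper guarantee over $\xi$ with upper density at most $2K\delta^{1/n}$. Otherwise, it gives a run of a lower guarantee with the same bound on its lower density.

In either case, the run starts in the subset component of $v$. It therefore extends backwards to a run on $w$ from an initial state, with the same density. As $K$ depends neither on $w$ nor on $\delta$, we obtain (3) with $C=2K$. ∎

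Together with Proposition 2.2, this answers our second question.

**Corollary 4.3.** *Let $\mathcal A$ and $\mathcal B$ be limit-average automata, let $n$ be the width of $\mathcal B$, and let $L$ be $\omega$-regular. Then $L\cap\mathrm{Opt}(\mathcal A)\subseteq\mathrm{Opt}(\mathcal B)$ if and only if there is a constant $C$ such that*
$$\mathrm{loss}_{\mathcal B}(w)\le C\cdot\mathrm{loss}_{\mathcal A}(w)^{1/n}\qquad\text{for all }w\in L.$$

### 4.2. The Exponent

For deterministic $\mathcal B$, the inequality is linear. With nondeterminism, an exponent of order $1/n$ is unavoidable.

**Theorem 4.4.** *Let $d\ge1$ and $\mathsf{Val}\in\{\mathsf{LimInfAvg},\mathsf{LimSupAvg}\}$. Over an alphabet of $d+1$ letters, there are $\mathsf{Val}$-automata $\mathcal A$ with one state and $\mathcal B$ with $3d+1$ states such that $\mathrm{Opt}(\mathcal A)\subseteq\mathrm{Opt}(\mathcal B)$, but $\mathrm{loss}_{\mathcal B}\le C\cdot\mathrm{loss}_{\mathcal A}^{\alpha}$ fails for every $C$ and every $\alpha>1/d$.*

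*Proof.* We describe density automata over $\{0,\ldots,d\}$. Both have a free run on $0^\omega$, so they correspond to limit-average automata as in Section 2. The only costly letter of $\mathcal A$ is $d$.

An *$i$-block* is a finite word whose last letter is at least $i$ and whose other letters are below $i$. For $i\ge1$, it factors uniquely into $(i-1)$-blocks, its *children*. A *job of level $i$* reads an $i$-block and pays for all the letters of one child of its choice.

Formally, $\mathcal B$ has a sink and states $\mathit{wait}_i$, $\mathit{pay}_i$, $\mathit{done}_i$ for $1\le i\le d$. The initial state is $\mathit{done}_d$. The costly transitions are those from the sink and from the states $\mathit{pay}_i$. On a letter $x$, the automaton moves as follows.

| | $x<i-1$ | $x=i-1$ | $x\ge i$ |
|---|---|---|---|
| $\mathit{wait}_i$ | $\mathit{wait}_i$ | $\mathit{wait}_i$ or $\mathit{pay}_i$ | sink |
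| $\mathit{pay}_i$ | $\mathit{pay}_i$ | $\mathit{done}_i$ | new job |
| $\mathit{done}_i$ | $\mathit{done}_i$ | $\mathit{done}_i$ | new job |

Here, "new job" means any state $\mathit{wait}_{i'}$ or $\mathit{pay}_{i'}$ with $1\le i'\le x$.

We claim that an $i$-block of length $m$, preceded by a letter that is at least $i$, can be covered by jobs of total cost at most $m^{1-1/i}$. For $i=1$, one job of cost $1$ suffices. Let $i\ge2$, and suppose the block has $k$ children. If $k\ge m^{1/i}$, a single job pays for a shortest child. Otherwise, we cover the children inductively. By concavity, this costs at most
$$k^{1/(i-1)}\,m^{1-1/(i-1)}\le m^{1-1/i}.$$

Suppose first that both automata are lower, and let $w\in Z(\mathcal A)$. If $w$ has no $d$, then $\mathcal B$ stays in $\mathit{done}_d$. If $w$ has a last $d$, then $\mathcal B$ can avoid the sink up to that letter and stay in $\mathit{wait}_d$ afterwards. Otherwise, let $t_k$ be the position of the $k$-th $d$, so that $\liminf k/t_k=0$. By the claim and concavity, a single run costs at most $k^{1/d}t_k^{1-1/d}$ up to each $t_k$. In all cases, $w\in Z(\mathcal B)$.

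Suppose next that the inclusion fails when both automata are upper. By Theorem 4.2, the goal formed by the $\mathcal A$-free edges and the states of $\mathcal B$ is met at some vertex $v$. This goal remains met when all edges are allowed. Moreover, $v$ lies on a cycle, so the goal of the dummy guarantee with all edges allowed is also met at $v$. These are the three goals of the entailment with both automata lower. Thus $v$ is a witness for that entailment, contradicting the previous paragraph.

Finally, for $k\ge2$, let the $t$-th letter of $w_k$, for $t\ge1$, be the largest $i\le d$ such that $k^i$ divides $t$. Then $\mathrm{dens}_{\mathcal A}(w_k)=k^{-d}$. Every job of level $i$ either enters the sink, or reads $k^i$ letters and pays for $k^{i-1}$ of them. Hence $\mathrm{dens}_{\mathcal B}(w_k)\ge1/k$. Letting $k$ grow excludes every $\alpha>1/d$. ∎

## 5. Deciding Relations between Optimal Executions

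We can search for a witness without constructing $G$. Call an automaton *succinct* if its states have encodings of polynomial length, and its initial state, accepting states, and marked transitions can be recognized in polynomial space.

**Lemma 5.1.** *Validity of entailments with explicitly given guarantees is in PSPACE, even if the assumptions and the Büchi automaton are succinct.*

*Proof.* Vertices of $G$ and pairs $(v,T)$ have polynomial size. We guess a path to an accepting vertex and then, for each goal, a sequence of moves that meets it.

To check a pruning, we guess its cycle edge by edge. We maintain the current vertex, the images of $T$ and $U$, and the set $Y$ of states reached from $T\setminus U$ by free runs. At the end, the vertex and the two images must have returned to their initial values, and $Y$ must be contained in $U$. All of this uses nondeterministic polynomial space. We conclude by Theorem 4.2 and Savitch's theorem. ∎

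**Theorem 5.2.** *Inclusion and equality of $\mathrm{Opt}(\mathcal A)$ and $\mathrm{Opt}(\mathcal B)$ are PSPACE-complete for limit-average automata. More generally, emptiness is PSPACE-complete for boolean combinations of languages of Büchi automata and sets $\mathrm{Opt}(\mathcal A)$, where each $\mathcal A$ may use any of $\mathsf{Inf}$, $\mathsf{Sup}$, $\mathsf{LimInf}$, $\mathsf{LimSup}$, $\mathsf{LimInfAvg}$, $\mathsf{LimSupAvg}$, and $\mathsf{DSum}$.*

*Proof.* For constant $\mathcal A$, both inclusion and equality say that $\mathcal B$ is constant. Deciding this is PSPACE-hard [BHMS25, Section 7].

For the upper bound, we first replace the sets that do not come from limit-average automata by Büchi automata of polynomial size. For $\mathsf{Inf}$, $\mathsf{Sup}$, $\mathsf{LimInf}$, and $\mathsf{LimSup}$, a word is optimal exactly when some run sees weights of at least $\top_{\mathcal A}$ always, at least once, eventually always, and infinitely often, respectively.

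For $\mathsf{DSum}$ with discount factor $\lambda$, the supremum over runs is attained by compactness. A run attains the top value exactly when each of its transitions, from $q$ to $q'$ with weight $x$, satisfies $x+\lambda\top_{q'}=\top_q$, as in [BHMS25, Section 7]. We keep only these transitions and make all states accepting.

Now guess a satisfying truth assignment for the boolean combination. It remains to check that some word belongs to exactly the sets assigned true. Take the true limit-average sets as assumptions and the false ones as guarantees. Let $L$ be the intersection of the true Büchi languages and the complements of the false ones. Rank-based complementation [KV01] and the usual product give a succinct Büchi automaton for $L$. The required word exists exactly when this entailment is invalid, which we decide by Lemma 5.1. ∎

The safety-liveness decomposition of [BHMS25] singles out another set of executions. Recall the safety closure
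$$\mathit{SafetyCl}(\mathcal A)(w)=\inf_{u\prec w}\ \sup_{w'}\mathcal A(uw').$$
The liveness component of their general decomposition attains the top value exactly on
$$\mathrm{Tight}(\mathcal A)=\{w\mid \mathcal A(w)=\mathit{SafetyCl}(\mathcal A)(w)\}.$$
These sets can be compared as well.

**Corollary 5.3.** *Theorem 5.2 remains true when the boolean combinations may also contain the sets $\mathrm{Tight}(\mathcal A)$ of limit-average automata.*

*Proof.* The number $\sup_{w'}\mathcal A(uw')$ is the greatest $\top_q$ over the states $q$ reachable on $u$, and $\top_q$ never increases along a run. By König's lemma, the safety closure of $w$ is at least $x$ exactly when some run on $w$ stays in states with $\top_q\ge x$. So, for each $x$ among the values $\top_q$, the set $L_x$ of words with safety closure $x$ is a boolean combination of Büchi languages of polynomial size.

Obtain $\mathcal A_x$ by giving the least weight of $\mathcal A$ to all transitions from states with $\top_q>x$. Its top value is $x$. It agrees with $\mathcal A$ on $L_x$, where every run eventually leaves those states. Hence $\mathrm{Tight}(\mathcal A)=\bigcup_x\big(L_x\cap\mathrm{Opt}(\mathcal A_x)\big)$. ∎

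We can also decide whether the optimal executions have a simpler description.

**Theorem 5.4.** *Given a limit-average automaton $\mathcal B$ with $n$ states, we can decide in PSPACE whether $\mathrm{Opt}(\mathcal B)$ is $\omega$-regular, and whether it equals $\mathrm{Opt}(\mathcal D)$ for some deterministic automaton $\mathcal D$ with the same value function. If such a $\mathcal D$ exists, $3^n$ states suffice.*

*Proof.* View $\mathcal B$ as a density automaton with initial state $\iota$. Let $W$ be the set of words that have a run with finitely many costly transitions. It has a Büchi automaton of polynomial size.

We define a deterministic density automaton $\mathcal D$, of the same mode as $\mathcal B$, by the breakpoint construction [MH84]. Its states are pairs $(S,Y)$ with $Y\subseteq S$, and it starts in $(\{\iota\},\{\iota\})$. On a letter, let $S'$ be the successors of $S$, and let $Y'$ be the successors of $Y$ by free transitions. If $Y'\ne\emptyset$, then $\mathcal D$ takes a free transition to $(S',Y')$. Otherwise, it takes a costly transition to $(S',S')$.

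On every prefix, each run of $\mathcal B$ costs at least as much as the run of $\mathcal D$. Thus $W\subseteq Z(\mathcal B)\subseteq Z(\mathcal D)$. On an ultimately periodic word in $Z(\mathcal D)$, the run of $\mathcal D$ is eventually free, so the word is in $W$ by König's lemma. The three sets therefore contain the same ultimately periodic words. An $\omega$-regular language is determined by these words, so $Z(\mathcal B)$ is $\omega$-regular exactly when $Z(\mathcal B)\subseteq W$. We decide this by Theorem 5.2.

Suppose $Z(\mathcal B)=Z(\mathcal D')$ for a deterministic $\mathcal D'$ of the same mode. Then $Z(\mathcal D)$ and $Z(\mathcal D')$ contain the same ultimately periodic words. Hence a reachable cycle of $\mathcal D\times\mathcal D'$ is free in one component exactly when it is free in the other.

Let this product have $P$ states, and decompose any finite run into simple cycles and a simple path. If the run costs $c$ in one component, it costs at most $Pc+P$ in the other. It follows that $Z(\mathcal D)=Z(\mathcal D')$.

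So a suitable deterministic automaton exists exactly when $Z(\mathcal D)\subseteq Z(\mathcal B)$, and in that case $\mathcal D$ is one. As $\mathcal D$ is succinct, Lemma 5.1 applies. ∎

## 6. Finite-State Synthesis

Let $\Sigma=I\times O$. A *system* is a finite Mealy machine $M$ that reads inputs from $I$ and writes outputs from $O$. We write $L(M)$ for its set of executions. It *realizes* an entailment if the entailment is valid with $L\cap L(M)$ in place of $L$. By Theorem 4.2, such a system also satisfies the power-law inequality on its executions in $L$.

We start with the lower bound. It uses the following result on linear temporal logic over finite traces [DV15]. The propositions of a formula $\varphi$ are divided between two players, who set them at each step in a fixed order. One player, whom we call Reacher, wins if some nonempty finite prefix satisfies $\varphi$. Deciding whether Reacher wins is 2EXPTIME-complete.

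This is a reachability game on a finite automaton. So either Reacher wins within a bounded number of steps, or the opponent has a finite-state winning strategy.

**Lemma 6.1.** *Let $\mathsf{Val}\in\{\mathsf{LimInfAvg},\mathsf{LimSupAvg}\}$. Given $\mathsf{Val}$-automata $\mathcal A$ and $\mathcal B$, it is 2EXPTIME-hard to decide whether some system $M$ satisfies $L(M)\cap\mathrm{Opt}(\mathcal A)\subseteq\mathrm{Opt}(\mathcal B)$.*

*Proof.* The environment plays Reacher. It encodes the truth values of subformulas in the relative lengths of long blocks, which a finite-state system cannot compare.

Let $I=\{0,1,a,b,c,\#\}$ and $O=\{0,1\}$. A *round* is a nonempty sequence of *frames* followed by the input $\#$. A frame first lists the values of the propositions, one per letter, in their order of play. Reacher's values are read from the input. The opponent's values are read from the output, with input $0$. The frame then contains one *gadget*, an input word in $\{a,b\}^*c$, for each subformula of $\varphi$. All other outputs are ignored.

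A *labeling* assigns a bit to each gadget. The automaton $\mathcal A$ stores a bit, which it may change on any input other than $a$ and $b$. It pays for $a$ when the bit is $0$, and for $b$ when the bit is $1$. All its other transitions are free. Thus its runs choose labelings.

The automaton $\mathcal B$ chooses bits and pays in the same way. In addition, it tries in each round to guess and verify an *excuse*. An excuse is either that $\varphi$ is labeled $0$ in the first frame, or that the labeling violates a local rule of the semantics. For example, $\psi\,\mathsf U\,\chi$ must be labeled $1$ exactly when $\chi$ is, or when $\psi$ is and there is a next frame in which $\psi\,\mathsf U\,\chi$ is.

Each rule involves a bounded number of bits from at most two consecutive frames, so polynomially many states suffice. If $\mathcal B$ reaches the end of a round without having verified an excuse, it enters a costly sink. If the input leaves the prescribed format before this happens, it enters a free sink. Both automata have free infinite runs, so they correspond to $\mathsf{Val}$-automata.

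On a completed round, the labeling by actual truth values is the only one that obeys all the rules. Hence, if the round violates $\varphi$, every labeling has an excuse. If it satisfies $\varphi$, the true labeling has none.

Suppose the opponent wins. Let $M$ restart the opponent's finite-state strategy in every round. All completed rounds then violate $\varphi$. So $\mathcal B$ can copy any run of $\mathcal A$ without additional cost, and the inclusion holds.

Suppose Reacher wins, and let $M$ be any system, with $\mu$ states. Put $p=\mu!$. For all $N\ge1$, the inputs $a^{pN}b^pc$ and $a^pb^{pN}c$ have the same effect on the state of $M$ as $a^pb^pc$. Let the environment follow Reacher's strategy, and end each round as soon as $\varphi$ is satisfied. The values of the propositions do not depend on which of these gadgets are used, so the true labeling of a round is determined in advance.

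In round $N$, the environment uses $a^{pN}b^pc$ for each true subformula and $a^pb^{pN}c$ for each false one. This round has length $\Theta(N)$, and its true labeling costs $O(1)$. The execution is therefore optimal for $\mathcal A$.

Every other labeling of round $N$ costs at least $N$, while the true one sends $\mathcal B$ to its costly sink. So the lower densities of the runs of $\mathcal B$ are bounded away from zero, and the inclusion fails. ∎

For the upper bound, we make the system announce which prunings it allows. This turns the problem into an $\omega$-regular game. Letting a finite-state system mark when a wait has been long enough is also the idea behind the alternating-color technique of [KPV09].

**Theorem 6.2.** *Given limit-average automata $\mathcal A$ and $\mathcal B$, deciding whether some finite-state system $M$ satisfies $L(M)\cap\mathrm{Opt}(\mathcal A)\subseteq\mathrm{Opt}(\mathcal B)$ is 2EXPTIME-complete. The upper bound holds for realizing any explicitly given entailment, and a realizing system can be constructed when one exists.*

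*Proof.* Hardness is Lemma 6.1. For the upper bound, let $G$ be the graph of the entailment. For a system $M$, let $G_M$ be the reachable product of $M$ and $G$, with the goals lifted from $G$. By Theorem 4.2, $M$ realizes the entailment exactly when $G_M$ has no witness.

A *permit* is a tuple $(g,v,T,U)$, where $g=(F,X)$ is a goal, $v$ is a vertex of $G$, and $U\subseteq T\subseteq X_v$. An *annotated* system also outputs a set $P_t$ of permits at each time $t$. Along a path $v_0v_1\cdots$ of $G$, a *permitted reduction* for $g$ replaces $T$ by $U$ at a time $t$ with $(g,v_t,T,U)\in P_t$.

An annotated execution is *bad* if some path of $G$ from the initial vertex, labeled by that execution, satisfies one of the following.

- **(i)** There are a goal $g=(F,X)$, a time $s$, and sets $U_s\subseteq T_s\subseteq X_{v_s}$, with images $U_t$ and $T_t$ at later times, such that from time $s$ on:
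  - all edges belong to $F$;
  - the path can be cut into infinitely many finite nonempty pieces, none of which carries a free run in the strip;
  - no $P_t$ contains $(g,v_t,T_t,U_t)$.
- **(ii)** The path visits accepting vertices infinitely often. Moreover, for each goal $(F,X)$, there are infinitely many disjoint intervals $[s,t)$ in which steps along the path and permitted reductions lead from $X_{v_s}$ to $\emptyset$.

A nondeterministic Büchi automaton with exponentially many states recognizes the bad executions. It guesses the path. For (i), it stores $T_t$, $U_t$, and the last states of the free runs in the strip since the previous cut. For (ii), it stores one set per goal.

Determinization [Pit07] gives a parity automaton with doubly exponentially many states and exponentially many priorities. The alphabet also has doubly exponential size. By solving the resulting parity game, we decide in doubly exponential time whether some annotated system has no bad execution, and construct one if so. It remains to show that such an annotated system exists exactly when the entailment is realizable.

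*From systems to annotations.* Suppose $G_M$ has no witness. In state $m$, let $M$ output all permits $(g,v,T,U)$ for which $((m,v),T)\to((m,v),U)$ is a pruning for $g$ in $G_M$.

If (i) held, two cut points would have the same state of $M$, the same vertex, and the same sets. By Remark 3.2(2), the missing permit would have been output.

If (ii) held, the corresponding path in $G_M$ would visit some accepting vertex $z$ infinitely often, and eventually stay in its strongly connected component. All permitted reductions are prunings, so Remark 3.2(1) would make $z$ a witness. Hence no execution is bad.

*From annotations to systems.* Suppose an annotated system has no bad execution. Let $M$ be the same machine with the permits erased. Each edge of $G_M$ determines a state of $M$ and an input, and thus a set of permits.

Consider a pruning from $T$ to $U$ in $G_M$, with cycle $y$. A path from the initial vertex to this cycle, followed by $y^\omega$, satisfies the first two requirements of (i), with the copies of $y$ as pieces. So the third requirement fails: at some position of $y$, the image of $T$ may be reduced to the image of $U$. Since $T\cdot y=T$ and $U\cdot y=U$, this holds in every traversal of $y$. One traversal, with one permitted reduction, therefore leads from $T$ to $U$.

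Now suppose $z$ were a witness in $G_M$. Replacing prunings by such traversals gives, for each goal, a cycle at $z$ along which steps and permitted reductions lead from $X_z$ to $\emptyset$. Reaching $z$ and then repeating these cycles in turn gives an execution that satisfies (ii), a contradiction. Hence $M$ realizes the entailment. ∎

## 7. Conclusions

At their top values, nondeterministic limit-average automata can be compared exactly. Their sets of optimal executions are not determined by ultimately periodic words, yet boolean combinations of these sets can be tested for emptiness in polynomial space. Every inclusion between them also bounds the losses on all other executions by a power law, and finite-state systems that enforce an inclusion can be synthesized.

We determined the order of the worst-case exponent, but did not address computing the best exponent for a given pair of automata. We also leave open synthesis with unbounded memory, and whether emptiness remains decidable when boolean operations are alternated with projections of the alphabet.
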